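# A Short Convergence Proof for Partial Reduce via Rank-One Updates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partial reduce is a distributed SGD method in which only $P$ of the $N$ workers update and average their models in each iteration. Miao et al. (SIGMOD 2021) bounded its average squared gradient norm for smooth objectives, unbiased gradients of bounded variance, and independently drawn groups with a spectral gap. We give a short, self-contained proof of their bound. After averaging, the gradient update has rank one, so one triangle inequality controls the disagreement among workers over the whole run. The proof recovers their SGD error exactly and reduces their network error by a factor of at least $4NP$.

The published learning-rate condition lacks a factor $L^2$, where $L$ is the smoothness constant, and we show that the statement is false without it. Our proof covers the corrected condition for every $L$, and the condition as printed whenever $L^2\le 4N$.

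**CCS CONCEPTS:** • Computing methodologies → Machine learning; Distributed computing methodologies.

**KEYWORDS:** Distributed machine learning, Partial reduce, Convergence analysis

## 1 INTRODUCTION

Synchronous data-parallel training runs at the pace of its slowest worker. Partial reduce [7] avoids this by letting any $P$ ready workers average their models and continue. The workers then hold different models, and a convergence proof must bound their *consensus error*, the distance from the local models to their mean. Analyses of decentralized SGD [3, 6, 9, 10] usually do this through three tasks.

**Task 1: (Accumulation over time)** Every past gradient contributes to the current error. One either expands the error into products of mixing matrices, or derives a recursion for its square from a tuned Young inequality and then solves it.

**Task 2: (Noise separation)** Within this calculation, each stochastic gradient is split into its mean and its noise, and the two parts are bounded separately.

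**Task 3: (Local gradients)** The result involves the gradient norms of individual workers. Comparing these with the gradient at the mean model brings the consensus error back, and it must be absorbed again.

This leads to our question: *can the convergence theorem for partial reduce be proved without these tasks, and with no loss in its constants?*

We show that it can. Every member of a group receives the same averaged gradient, and that vector also moves the mean model. The consensus error can therefore be charged to the second moment that already appears in the ordinary SGD descent inequality. In effect, the coefficient $\eta L$ of the SGD proof becomes $\eta L+\kappa$ for an explicit $\kappa$.

Our contributions are the following.

- We give a **short proof** of the main theorem of [7] under its smoothness, noise and mixing assumptions, with a missing factor $L^2$ restored in its learning-rate condition.
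- The same proof allows a **weaker condition** than the corrected one and gives a network error at least $4NP$ times smaller.
- We give a **counterexample** to the statement as printed, so a correction cannot be avoided.

## 2 PRELIMINARIES

### 2.1 Partial Reduce

The goal is to minimize $F:\mathbb R^d\to\mathbb R$ with $N\ge2$ workers, all starting from the same fixed point $\mathbf u_1$. Iteration $k$ selects a group $\mathcal S_k$ of $P$ workers. Each member $i$ computes a stochastic gradient $\mathbf g_k^i$ at its model $\mathbf x_k^i$, and

$$
\mathbf x_{k+1}^i=
\begin{cases}
\frac1P\sum_{j\in\mathcal S_k}\big(\mathbf x_k^j-\gamma\,\mathbf g_k^j\big), & i\in\mathcal S_k,\\[2pt]
\mathbf x_k^i, & i\notin\mathcal S_k.
\end{cases}\tag{1}
$$

This is *constant* partial reduce, the variant analyzed in [7]. Following Algorithm 2 and Theorem 1 there, $\gamma>0$ is the local learning rate and $\eta=\frac PN\gamma$ is the effective one. The mean model is $\mathbf u_k=\frac1N\sum_i\mathbf x_k^i$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

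### 2.2 The Published Guarantee

Let $L$, $\sigma^2$ and $\rho$ be the smoothness, variance and mixing parameters, and let $F_{\inf}$ be a lower bound on $F$ (see Section 3.2.1). Put

$$
\Delta=F(\mathbf u_1)-F_{\inf},\qquad
\bar\rho=\frac{\rho}{1-\rho}+\frac{2\sqrt\rho}{(1-\sqrt\rho)^2},\qquad
B=\frac{2N^3\eta^2\bar\rho}{P^2}=2N\gamma^2\bar\rho .
$$

Theorem 1 of [7] asserts that

$$
\mathbb E\Big[\frac1K\sum_{k=1}^K\|\nabla F(\mathbf u_k)\|^2\Big]\le
\underbrace{\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}{P}}_{\text{SGD error}}
+\underbrace{L^2B\sigma^2}_{\text{network error}}\tag{2}
$$

whenever $\eta L+B\le1$. We call this the *printed condition*, and we call $\eta L+L^2B\le1$ the *corrected condition*. Section 4 explains the correction.

### 2.3 Existing Analyses

**Expansion-based proofs.** Wang and Joshi [10] analyze cooperative SGD by expanding the consensus error over past iterations. Lian et al. [6] do so for AD-PSGD with random mixing matrices and obtain a constant almost identical to $\bar\rho$. Miao et al. describe their proof as an extension of [10] to varying matrices. It is given in an external supplement, which we have not examined.

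**Recursion-based proofs.** Koloskova et al. [3] combine a descent lemma with a recursion for the squared consensus error. This is the simplest earlier route we know to bounds of this type. Takezawa et al. [9] refine it to use the full spectrum of a fixed mixing matrix. In both papers every worker computes in every iteration. Even et al. [2] allow arbitrary active sets and delays, and state their rates up to unspecified constants.

**Borrowed ideas.** The descent inequality and the polarization identity are used below as in [5, 10]. The mean-square contraction of random averaging projections comes from Boyd et al. [1]. Norms of whole trajectories appear in the gradient-tracking analyses of Xu et al. [11] and Nedić et al. [8]. Charging a perturbation to the size of the updates is familiar from delayed SGD [4]. Our contribution is to combine these tools with the rank-one form of the partial-reduce update.

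## 3 RANK-ONE ANALYSIS OF PARTIAL REDUCE

### 3.1 Global View

Let $\mathbf s_k\in\{0,1\}^N$ be the indicator vector of $\mathcal S_k$. Averaging within the group is multiplication by

$$
\mathbf W_k=\mathbf I-\operatorname{diag}(\mathbf s_k)+\tfrac1P\mathbf s_k\mathbf s_k^\top .
$$

This is the orthogonal projection onto the vectors that are constant on $\mathcal S_k$. It fixes the all-ones vector $\mathbf 1$ and has trace $N-P+1$.

Let $\mathbf Y_k$ be the $d\times N$ matrix with columns $\mathbf x_k^i-\mathbf u_k$, so that $\mathbf Y_1=\mathbf 0$ and $\mathbf Y_k\mathbf 1=\mathbf 0$. Define

$$
\mathbf g_k=\frac1P\sum_{i\in\mathcal S_k}\mathbf g_k^i,\qquad
\mathbf c_k=\mathbf s_k-\frac PN\mathbf 1 .
$$

Update (1) multiplies the matrix of local models on the right by $\mathbf W_k$ and subtracts the rank-one matrix $\gamma\mathbf g_k\mathbf s_k^\top$. Separating the mean from the deviations gives

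$$
\mathbf u_{k+1}=\mathbf u_k-\eta\,\mathbf g_k,\qquad
\mathbf Y_{k+1}=\mathbf Y_k\mathbf W_k-\gamma\,\mathbf g_k\mathbf c_k^\top .\tag{3}
$$

The single vector $\mathbf g_k$ drives both recursions.

### 3.2 Theoretical Analysis

*3.2.1 Assumptions.* Let $\mathcal F_k$ be the history of groups and samples before iteration $k$. It determines all the models $\mathbf x_k^i$.

**Assumption 1.**

1. **Smoothness:** $\nabla F$ is $L$-Lipschitz, and $F\ge F_{\inf}$.
2. **Unbiased samples:** Given $\mathcal F_k$ and $\mathcal S_k$, the gradients $\mathbf g_k^i$, $i\in\mathcal S_k$, are independent with means $\nabla F(\mathbf x_k^i)$.
3. **Bounded variance:** $\mathbb E\big[\|\mathbf g_k^i-\nabla F(\mathbf x_k^i)\|^2\mid\mathcal F_k,\mathcal S_k\big]\le\sigma^2$ for $i\in\mathcal S_k$.

**Assumption 2.**

1. **Fresh groups:** $\mathcal S_k$ is independent of $\mathcal F_k$.
2. **Spectral gap:** For some $\rho\in[0,1)$ and every $k$, the second largest eigenvalue of $\mathbb E\mathbf W_k$ is at most $\rho$.

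These are the assumptions of [7] with the conditioning written out. As usual, workers sample their mini-batches independently, and the batch size enters only through $\sigma^2$. We read the requirement in [7] that $\mathbf W_k$ be independent of the samples and of $k$ as a fresh draw in each iteration. Groups need not be uniformly distributed, so fast workers may take part more often than slow ones.

*3.2.2 Convergence property.*

**Theorem 1 (Convergence of partial reduce).** *Run (1) from a common point $\mathbf u_1$ under Assumptions 1–2, and let*

$$
\kappa=\frac{\gamma^2L^2\rho}{(1-\sqrt\rho)^2}.
$$

*If $\eta L+\kappa\le1$, then for every $K\ge1$,*

$$
\mathbb E\Big[\frac1K\sum_{k=1}^K\|\nabla F(\mathbf u_k)\|^2\Big]\le
\frac{2\Delta}{\eta K}+\frac{\eta L\sigma^2}{P}+\frac{\kappa\sigma^2}{P}.\tag{4}
$$

*In particular, (2) holds, even with its network error divided by $4NP$, under the corrected condition. The same is true under the printed condition if $L^2\le4N$.*

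**Proof.** For random sequences of vectors or matrices, define the inner product

$$
\langle \mathbf a,\mathbf b\rangle_K=\frac1K\sum_{k=1}^K\mathbb E\langle \mathbf a_k,\mathbf b_k\rangle ,
$$

with norm $\|\cdot\|_K$. All norms below are finite, by induction on $k$, since $\nabla F$ grows at most linearly and the variance is bounded. Put

$$
\mathbf v_k=\nabla F(\mathbf u_k),\qquad \mathbf h_k=\frac1P\sum_{i\in\mathcal S_k}\nabla F(\mathbf x_k^i).
$$

The left side of (4) is $\|\mathbf v\|_K^2$.

*Descent.* Given $\mathcal F_k$ and $\mathcal S_k$, the vectors $\mathbf v_k$ and $\mathbf h_k$ are fixed, and $\mathbf g_k-\mathbf h_k$ is an average of $P$ independent centered errors. Hence

$$
\langle\mathbf v,\mathbf g\rangle_K=\langle\mathbf v,\mathbf h\rangle_K,\qquad
\|\mathbf g\|_K^2\le\|\mathbf h\|_K^2+\frac{\sigma^2}{P}.\tag{5}
$$

Smoothness and (3) give $F(\mathbf u_{k+1})\le F(\mathbf u_k)-\eta\langle\mathbf v_k,\mathbf g_k\rangle+\frac{\eta^2L}{2}\|\mathbf g_k\|^2$. Summing over $k$ and taking expectations,

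$$
2\langle\mathbf v,\mathbf h\rangle_K\le\frac{2\Delta}{\eta K}+\eta L\|\mathbf g\|_K^2.\tag{6}
$$

*Consensus.* The symmetric matrix $\mathbb E\mathbf W_k$ has its largest eigenvalue $1$ on $\mathbf 1$, so its eigenvalues on $\mathbf 1^\perp$ are at most $\rho$. The rows of $\mathbf Y_k$ lie in $\mathbf 1^\perp$, and $\mathbf W_k$ is an orthogonal projection independent of $\mathbf Y_k$. Therefore

$$
\mathbb E\|\mathbf Y_k\mathbf W_k\|^2
=\mathbb E\operatorname{tr}\big(\mathbf Y_k(\mathbb E\mathbf W_k)\mathbf Y_k^\top\big)
\le\rho\,\mathbb E\|\mathbf Y_k\|^2 .
$$

Taking the trace of $\mathbb E\mathbf W_k$ gives $N-P\le(N-1)\rho$, so $\|\mathbf c_k\|^2=P(N-P)/N\le P\rho$. Now use $\mathbf Y_1=\mathbf 0$ and apply the triangle inequality to (3):

$$
\|\mathbf Y\|_K\le\big\|(\mathbf Y_{k+1})_{k=1}^K\big\|_K
\le\sqrt\rho\,\|\mathbf Y\|_K+\gamma\sqrt{P\rho}\,\|\mathbf g\|_K .\tag{7}
$$

By Jensen's inequality and smoothness,

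$$
\|\mathbf v_k-\mathbf h_k\|^2\le\frac{L^2}{P}\sum_{i\in\mathcal S_k}\|\mathbf x_k^i-\mathbf u_k\|^2\le\frac{L^2}{P}\|\mathbf Y_k\|^2 .
$$

Solving (7) for $\|\mathbf Y\|_K$ thus yields

$$
\|\mathbf v-\mathbf h\|_K^2\le\kappa\,\|\mathbf g\|_K^2.\tag{8}
$$

*Conclusion.* By (6) and (8), and then by (5) and $\eta L+\kappa\le1$,

$$
\begin{aligned}
\|\mathbf v\|_K^2
&=2\langle\mathbf v,\mathbf h\rangle_K+\|\mathbf v-\mathbf h\|_K^2-\|\mathbf h\|_K^2\\
&\le\frac{2\Delta}{\eta K}+(\eta L+\kappa)\|\mathbf g\|_K^2-\|\mathbf h\|_K^2\\
&\le\frac{2\Delta}{\eta K}+(\eta L+\kappa)\frac{\sigma^2}{P}.
\end{aligned}
$$

This is (4). Finally, $\rho\le\sqrt\rho$ gives $\kappa\le\gamma^2L^2\bar\rho/2=L^2B/(4N)$, which implies the last two claims. ∎

### 3.3 Consequences

*3.3.1 Convergence rate.* Take $\gamma=N/(L\sqrt{PK})$, as in [7]. Then $\eta L$ and $\kappa$ are both at most $1/2$ once

$$
K\ge\max\Big\{4P,\ \frac{2N^2\rho}{P(1-\sqrt\rho)^2}\Big\}.
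$$

For such $K$, Theorem 1 gives the bound

$$
\frac{2L\Delta+\sigma^2}{\sqrt{PK}}+\frac{N^2\rho\,\sigma^2}{P^2(1-\sqrt\rho)^2K},
$$

which is $O(1/\sqrt{PK})$ for large $K$. When $P=N$ we may take $\rho=0$, and (4) is the usual bound for All-Reduce SGD.

*3.3.2 An optional refinement.* Noise separation is not needed for Theorem 1, but it saves one power of the spectral gap under the same hypotheses. Write $r=\sqrt\rho$. In (3), the term $\gamma(\mathbf g_k-\mathbf h_k)\mathbf c_k^\top$ is conditionally centered, and hence orthogonal in expectation to the rest of $\mathbf Y_{k+1}$. So (7) can be replaced by

$$
\|\mathbf Y\|_K^2\le\big(r\|\mathbf Y\|_K+\gamma\sqrt{P\rho}\,\|\mathbf h\|_K\big)^2+\gamma^2\rho\sigma^2 .
$$

Convexity gives $(ra+b)^2\le ra^2+b^2/(1-r)$, and it follows that

$$
\|\mathbf v-\mathbf h\|_K^2\le\kappa\|\mathbf h\|_K^2+(1-r)\frac{\kappa\sigma^2}{P}.
$$

Using this in place of (8) multiplies the last term of (4) by $1-\sqrt\rho$.

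## 4 THE LEARNING-RATE CONDITION

**Scaling.** Multiply $F$ and its stochastic gradients by $t>0$, and divide $\gamma$ by $t$. The iterates do not change, and both sides of (2) are multiplied by $t^2$. The quantities $\eta L$ and $L^2B$ are also unchanged, but $B$ is divided by $t^2$. The printed statement would therefore imply that $\eta L<1$ alone suffices for (2). The following example shows that it does not.

**Proposition 2.** *There is an instance that satisfies Assumptions 1–2 and $\eta L+B\le1$, but violates (2).*

**Proof.** Take $N=10$ and $P=2$, with independent uniformly random pairs. Let $F(x)=Lx^2/2$ on $\mathbb R$ with exact gradients, so $\sigma=0$ and $F_{\inf}=0$. Set $L=4000$, $\gamma=10^{-3}$, $u_1=1$ and $K=3$. Then $\gamma L=4$ and $\eta L=4/5$.

By symmetry, $\mathbb E\mathbf W_k$ is a multiple of the identity on $\mathbf 1^\perp$. Its trace is $9$, so we may take $\rho=8/9$. Since $1-\sqrt\rho\ge(1-\rho)/2=1/18$, we have $\bar\rho\le8+2\cdot18^2=656$. Thus $B=2N\gamma^2\bar\rho<0.02$, and the printed condition holds.

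After one iteration, two workers hold $-3$ and eight hold $1$, so $u_2=1/5$. The next group has mean $m\in\{1,-1,-3\}$, so

$$
u_3=\tfrac15-\tfrac45m\in\big\{-\tfrac35,\ 1,\ \tfrac{13}5\big\}.
$$

The left side of (2) is therefore at least $\frac{L^2}{3}\big(1+\frac1{25}+\frac9{25}\big)=\frac7{15}L^2$. The right side is $\frac{L}{3\eta}=\frac5{12}L^2$, which is smaller. ∎

The omission appears to be typographical. The factor $L^2$ is present in the network error of [7] and in the corresponding condition of [10].

## 5 COMPARISON

### 5.1 Comparison with Expansion-Based Proofs

An expansion-based proof estimates products of mixing matrices, bounds the diagonal and cross terms of a squared sum, exchanges sums over time, and evaluates geometric series. Inequality (7) replaces all of these steps. It needs only the one-step contraction. The dependence between $\mathbf W_k$ and the gradients applied in the same iteration causes no difficulty, because the triangle inequality needs no independence.

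### 5.2 Comparison with Recursion-Based Proofs

Table 1 lists the steps of the recursion-based route [3, 9] and what takes their place here.

**Table 1: Steps needed beyond the descent inequality and the one-step contraction.**

| Step | Recursion-based route | This proof |
|---|---|---|
| Cross term between old error and new gradient | Young's inequality, tuned to the gap | Never formed |
| Accumulation over time | Solve and sum the recursion | Rearrange (7) |
| Noise in the consensus error | Separated and bounded | Left inside $\mathbf g$ |
| Individual gradient norms | Compared with the gradient at the mean | Never appear |
| Consensus error returned by that comparison | Absorbed using a learning-rate restriction | Absent: (8) holds for every $\gamma$ |

The first two savings come from the trajectory norm. The last three come from (3), which makes (6) and (8) bounds in terms of the same quantity $\|\mathbf g\|_K^2$.

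The earlier frameworks cover more ground, including general mixing matrices and worker-specific objectives. Our argument uses two features of the setting in [7]: all workers sample the same objective, and the workers that compute in an iteration average exactly with one another.

## 6 CONCLUSIONS

In constant partial reduce, one averaged gradient drives both the mean model and the consensus error. For smooth objectives, unbiased gradients of bounded variance, and freshly drawn groups with a spectral gap, this reduces the convergence proof to the SGD descent inequality and one triangle inequality. The argument proves the bound of Miao et al., with a smaller network error, once the missing factor $L^2$ is restored in their learning-rate condition.
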